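# Orthounimodal Fréchet–Hoeffding Bounds: Worst-Case Dependence, Computation in All Dimensions and Extreme Event Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the strongest dependence that is compatible with orthounimodality (OU), the requirement that a joint density be non-increasing in every coordinate. In every dimension, the OU distributions with given marginals have a greatest element in the supermodular order, namely a mixture of uniform distributions on nested boxes. This is the OU counterpart of the theorems of Fréchet, Hoeffding, Lorentz and Tchen. It allows us to solve OU distributionally robust optimization (DRO) under marginal constraints with no exponential dependence on the dimension. In particular, the worst-case probability of a joint exceedance is the value of a linear program of quadratic size. The theorem also gives the worst-case expected shortfall of aggregate losses, and the sharp bound on tail dependence under OU in terms of the marginal tail indices. It extends to partial orthounimodality in any number of coordinates. Two hardness results show that polynomial-time solvability is lost for general rectangular constraints and for general events.

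***Keywords—*** orthounimodality, distributionally robust optimization, supermodular order, Fréchet–Hoeffding bounds, tail dependence

## 1 Introduction

Distributionally robust optimization (DRO) bounds an unknown probability by its worst case over all distributions consistent with the available information. Lam, Liu and Zhang (2021) proposed to treat multivariate extremes in this way, replacing the limit laws of extreme value theory by a shape constraint called *orthounimodality* (OU). The constraint says that, within the tail region, the joint density does not increase when any coordinate increases. They reduced the bivariate OU-DRO problem to a finite-dimensional moment problem. They left open the treatment of general dimensions, the treatment of partial monotonicity in more than one coordinate, and the conservativeness of the resulting bounds.

Behind these questions lies a more basic one. Marginal tails can be studied one at a time, and the difficulty in multivariate problems is their dependence. *How much dependence does OU allow?*

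We answer this question exactly. Each marginal of an OU vector $X$ is the law of a product $U_iZ_i$, where $U_i$ is uniform on $(0,1)$ and independent of $Z_i$. Our main theorem states that the most dependent OU vector is obtained by making the $Z_i$ comonotone and the $U_i$ independent. This one distribution is worst for all joint exceedance probabilities and for the expected shortfall of all nonnegative weighted sums. For example, let $\bar G_i$ be the survival function of $Z_i$. The classical Fréchet–Hoeffding bound and the sharp bound under OU are, respectively,

$$P(X\ge t)\le \min_i E\,\bar G_i(t_i/U_i)\qquad\text{and}\qquad P(X\ge t)\le E\min_i \bar G_i(t_i/U_i).$$

Exchanging the minimum and the expectation has a large effect. For identical marginals with tail index $\alpha$ and a high common threshold, it multiplies the bound asymptotically by $\prod_{k=2}^d k/(k+\alpha)$.

We begin with the obstacles faced by existing approaches (Section 2) and then state the main theorem (Section 3). Next we reduce OU-DRO to a tractable form and identify the limits of such reductions (Section 4). We then treat tail dependence and aggregate losses (Section 5), and generalize to partial orthounimodality (Section 6). All proofs are in the Appendix.

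## 2 Motivation

We discuss earlier work on optimization under OU (Section 2.1) and on bounds with given marginals (Section 2.2).

### 2.1 Challenges in OU-DRO beyond Two Dimensions

Call $K\subset[0,\infty)^d$ an OU set if $x\in K$ and $0\le y\le x$ imply $y\in K$. Lam, Liu and Zhang (2021) showed that every OU density is a mixture of uniform densities on OU sets, and that each such uniform distribution is an extreme point. The extreme points therefore form an infinite-dimensional family. Their reduction optimizes over the boundary curve of a planar OU set, and so is specific to $d=2$.

Two later works apply in higher dimensions. Lam, Liu and Singham (2024) developed a sampling approximation that is consistent under OU, but is not an exact reformulation. Yang and Yang (2025) proved that the extreme monotone functions under finitely many linear constraints have finitely many nested level sets. This limits the number of sets but not their shapes.

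The same difficulty persists after discretization. With only two cells per axis, a monotone density already has $2^d$ unknown values. Star unimodality, in contrast, has extreme points indexed by $\mathbb R^d$, which underlies the semidefinite bounds of Van Parys, Goulart and Kuhn (2016).

### 2.2 Challenges of Existing Dependence Bounds

When only the marginals are given, the comonotone coupling maximizes the expectations of supermodular functions (Lorentz 1953; Tchen 1980; see the survey of Puccetti and Wang 2015). This coupling is supported on a curve, so it has no density and is excluded by OU.

Existing refinements use other kinds of information. Wang and Wang (2011) exploit monotone *marginal* densities while leaving the joint law free. Bartl et al. (2017) use partial knowledge of the joint distribution function, and Engelke and Ivanovs (2017) use neighborhoods of a fitted extremal model. We know of no earlier identification of a greatest coupling under monotonicity of the joint density.

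It is not evident that such a coupling exists, since the usual rearrangements toward comonotonicity destroy OU. One might instead hope that uniform distributions on OU sets are negatively dependent, and replace each by the product of its marginals. This fails for $d=3$. Under the uniform distribution on

$$\big([0,1]^2\times[0,\varepsilon^2]\big)\cup\big([0,\varepsilon]^2\times[0,1]\big),$$

the covariance of the first two coordinates tends to $1/16$ as $\varepsilon\downarrow0$.

## 3 Resolution via Nested Boxes

Let $d\ge2$, place the mode at the origin, and put $\mathcal D_0=[0,\infty)^d$. Vector inequalities, maxima $\vee$ and minima $\wedge$ are componentwise, and $\bar F=1-F$. The variables $U,U_1,\dots,U_d,V$ are uniform on $(0,1)$, independent of each other and of any given random vector. We call $X$ an *OU vector* if it has a density $f:\mathcal D_0\to[0,\infty]$ that is non-increasing in every coordinate.

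**Definition 1 (Supermodular order).** A function $\varphi$ is supermodular if $\varphi(x)+\varphi(y)\le\varphi(x\vee y)+\varphi(x\wedge y)$ for all $x,y$. We write $X\le_{sm}Y$ if $E\varphi(X)\le E\varphi(Y)$ for every bounded continuous supermodular $\varphi$ on $\mathbb R^d$.

Bounded test functions avoid the integrability problems pointed out by Côté and Wang (2025). With this definition, the Lorentz–Tchen inequality states that any random vector $Y$ with marginal distribution functions $F_{Y_i}$ satisfies

$$Y\le_{sm}\big(F_{Y_1}^{-1}(V),\dots,F_{Y_d}^{-1}(V)\big).\tag{1}$$

Each marginal $F_i$ of an OU vector has a non-increasing density $f_i$ on $[0,\infty)$, which we take to be right-continuous. By Khinchine's theorem (Dharmadhikari and Joag-Dev 1988, Chapter 1), there is a unique distribution $G_i$ on $(0,\infty)$ such that $UZ_i\sim F_i$ when $Z_i\sim G_i$. For $x>0$,

$$\bar F_i(x)=E(1-x/Z_i)_+,\qquad \bar G_i(x)=\bar F_i(x)+xf_i(x).\tag{2}$$

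**Definition 2 (Nested-box distribution).** The nested-box distribution with marginals $F_1,\dots,F_d$ is the law of

$$X^*=\big(U_1G_1^{-1}(V),\dots,U_dG_d^{-1}(V)\big).$$

Given $V$, the vector $X^*$ is uniform on the box $\prod_i[0,G_i^{-1}(V)]$, and these boxes increase with $V$. Building multivariate models by coupling Khinchine factors goes back at least to Bryson and Johnson (1982). Our main result is that this model is extremal in the whole OU class.

**Theorem 1.** *Let $F_1,\dots,F_d$ have non-increasing densities on $[0,\infty)$. Then $X^*$ is an OU vector with these marginals, and every OU vector $X$ with these marginals satisfies*

$$X\le_{sm}X^*.$$

**Corollary 1 (Fréchet–Hoeffding bounds under OU).** *For every such $X$ and every $t\in(0,\infty)^d$,*

$$P(X\ge t)\le\Psi_t(F):=E\min_i\bar G_i(t_i/U_i),\qquad P(X\le t)\le E\min_iG_i(t_i/U_i).\tag{3}$$

*The vector $X^*$ attains both bounds for all $t$ simultaneously. If the marginals have finite means, then $w^\top X$ is smaller than $w^\top X^*$ in the convex order for every $w\ge0$.*

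For instance, standard exponential marginals give $Z_i$ the density $ze^{-z}$. The largest possible value of $P(\min_iX_i\ge s)$ is then

$$\int_s^\infty(1-s/z)^d\,ze^{-z}\,dz\ \sim\ d!\,s^{1-d}e^{-s}\qquad(s\to\infty),$$

compared with $e^{-s}$ without the shape constraint.

Theorem 1 also clarifies the position of OU, which lies strictly between block unimodality and star unimodality (Lam, Liu and Zhang 2021, Proposition 1). Since $X^*$ is block unimodal, OU gives the same upper bounds as that stronger assumption. Star unimodality gives no improvement over the classical bounds when the marginals are identical, because it admits the comonotone vector $UZ_1(1,\dots,1)$.

The key step in the proof is a decoupling inequality. Choose $(X,T)$ uniformly from the region $\{(x,\tau):0<\tau<f(x)\}$. Let $L_i$ be the length of the chord of the level set $\{f>T\}$ that passes through $X$ in direction $i$.

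**Lemma 1.** *We have $U_iL_i\sim F_i$ for each $i$, and*

$$X\le_{sm}(U_1L_1,\dots,U_dL_d).$$

Resampling one coordinate along its chord leaves the law of $X$ unchanged. Lemma 1 says that resampling all coordinates at once can only increase dependence. The result is a mixture of uniform distributions on boxes, however complicated the level sets are, so no parametrization of OU sets is needed.

The bound $\Psi_t$ involves the marginal densities through (2). Nevertheless, it is stable under perturbations of the distribution functions, uniformly in $d$.

**Lemma 2.** *Let $F$ and $F'$ be two tuples of marginals as in Theorem 1, and let $\kappa,\varepsilon\ge0$. If $\bar F_i'\le\kappa\bar F_i+\varepsilon$ for every $i$, then $\Psi_t(F')\le\kappa\Psi_t(F)+\varepsilon$. This remains true if the variables $Z_i$ in (2) may take the value $\infty$.*

## 4 Orthounimodal DRO in Arbitrary Dimension

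We formulate the problem (Section 4.1), reduce it to a tractable form (Section 4.2), and show that its restrictions cannot simply be dropped (Section 4.3).

### 4.1 Formulation

Following Lam, Liu and Zhang (2021), we fix the probability of the tail region. We then normalize it to one and consider

$$\begin{aligned}\sup\quad&E\varphi(X)\\ \text{subject to}\quad&f_i(0)\le u_i,&&i=1,\dots,d,\\ &a_{iJ}\le P(X_i\in J)\le b_{iJ},&&J\in\mathcal J_i,\ i=1,\dots,d,\\ &X\text{ is an OU vector}.\end{aligned}\tag{4}$$

Here $u_i\in(0,\infty]$, and $\mathcal J_i$ is a finite family of intervals in $[0,\infty)$, possibly unbounded. These are the constraints of their model in which each rectangle restricts a single coordinate, as is the case in all their experiments.

For supermodular objectives, Theorem 1 replaces any feasible $X$ by a feasible $X^*$ that is at least as good. Thus (4) becomes a moment problem for the $d$-dimensional vector $(Z_1,\dots,Z_d)$. This step applies to any constraints on the marginals, including moment bounds and confidence bands.

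### 4.2 Reduction to Tractable Form

List $0$, $\infty$ and the endpoints of the intervals in $\mathcal J_i$ as

$$0=z_{i0}<z_{i1}<\dots<z_{in_i}=\infty,$$

adding a point if necessary so that $n_i\ge2$. Put $N=\sum_in_i$. For a probability vector $p_i=(p_{i1},\dots,p_{in_i})$, define

$$H_i(x)=\sum_kp_{ik}(1-x/z_{ik})_+\quad(0\le x<\infty),\qquad H_i(\infty)=0.\tag{5}$$

We interpret $p_{ik}$ as $P(Z_i=z_{ik})$, with $p_{in_i}$ representing mass that escapes to infinity. Let $\Pi_i$ be the polytope of probability vectors satisfying

$$\sum_kp_{ik}/z_{ik}\le u_i,\qquad a_{iJ}\le H_i(\inf J)-H_i(\sup J)\le b_{iJ}\quad(J\in\mathcal J_i).$$

If these inequalities force $p_{i,n_i-1}=0$, we add the equation $p_{in_i}=0$ to the definition of $\Pi_i$. One linear program detects this case. The added equation reflects that a non-increasing density cannot carry mass beyond an interval where it vanishes.

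**Theorem 2.** *We have the following.*

**(1)** *Let $\varphi(x)=I(x\ge t)$ with $t\in(0,\infty)^d$, and put $q_{ik}=P(z_{i,k-1}\le t_i/U<z_{ik})$. Then (4) has the same optimal value as the linear program*

$$\begin{aligned}\max\quad&\sum_kq_{1k}\,y^1_{1k}\\ \text{subject to}\quad&p_i\in\Pi_i,\qquad y^d_{ik}=\sum_{l\ge k}p_{il},&&1\le i\le d,\\ &y^{j-1}_{ik}=\sum_lq_{jl}\,r^j_{ikl},&&1\le i<j\le d,\\ &r^j_{ikl}\le y^j_{ik},\qquad r^j_{ikl}\le y^j_{jl},&&1\le i<j\le d,\end{aligned}\tag{6}$$

*where $1\le k\le n_i$ and, in the last two lines, $1\le l\le n_j$. This program has $O(N^2)$ variables and constraints besides the input constraints.*

**(2)** *Let $\varphi$ be continuous, non-decreasing and supermodular. Suppose that each $\mathcal J_i$ contains a bounded interval $J$ with $a_{iJ}=1$. Suppose also that the data are rational, and that an oracle returns the box averages $C(z)=E\varphi(U_1z_1,\dots,U_dz_d)$ at finite grid points as rationals of at most $\ell$ bits. Then the optimal value of (4) can be computed exactly in time polynomial in $d$, $\ell$ and the size of the data.*

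Program (6) is a dual, dynamic programming version of the token-passing formulation that Alaei et al. (2012) introduced for auctions. Part (2) uses the known link between marginal problems and submodular minimization (Agrawal et al. 2010; Natarajan, Padmanabhan and Ramachandra 2023). Theorem 1 is what makes these tools applicable under a joint shape constraint.

When the constraints are calibrated from data, Lemma 2 controls the additional conservativeness.

**Corollary 2.** *Take $m$ independent copies of an OU vector $X$, with empirical marginals $\hat F_i$. Let $\beta\in(0,1)$ and $\varepsilon=\sqrt{\log(2d/\beta)/(2m)}$. Let $\hat\Psi_t$ be the value of (6) when the constraints require the $i$th marginal to lie within uniform distance $\varepsilon$ of $\hat F_i$, for each $i$. With probability at least $1-\beta$,*

$$P(X\ge t)\le\Psi_t(F)\le\hat\Psi_t\le\Psi_t(F)+2\varepsilon\qquad\text{for all }t\in(0,\infty)^d.$$

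No set of correct marginal constraints can yield a bound below $\Psi_t(F)$. The data-driven bound is therefore optimal up to an error that depends on the dimension only through $\sqrt{\log d}$.

### 4.3 Limits of the Reduction

The general model of Lam, Liu and Zhang (2021) allows constraints on arbitrary rectangles, and any epigraph as the target event. Each of these features causes hardness on its own.

**Proposition 1.** *Let $d$ be part of the input. The following hold under Turing reductions.*

**(1)** *If constraints on rectangles involving two coordinates are added to (4), then deciding feasibility is NP-hard.*

**(2)** *Computing the value of (4) for $\varphi(x)=I(\max_ix_i\ge1)$ is #P-hard, even if all interval endpoints lie in $\{0,1,2\}$.*

Thus maximizing the probability that *all* components are large is a small linear program, whereas maximizing the probability that *some* component is large is #P-hard. The proof of part (2) adapts the argument of Gopalan, Nisan and Roughgarden (2015) for the polytope of Chow parameters.

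## 5 Extreme Event Applications

### 5.1 Tail Dependence

OU was proposed as an alternative to modeling extremal dependence, so it matters which extremal dependence it permits. In this subsection, OU is assumed only on an upper orthant, which may be arbitrarily remote. For a random vector $Y$ with continuous marginals $F_i$, put

$$\Lambda(v)=\limsup_{s\downarrow0}\ s^{-1}P\big(\bar F_i(Y_i)\le sv_i\text{ for all }i\big),\qquad v\in(0,\infty)^d.$$

The number $\chi=\Lambda(1,\dots,1)$ is the upper tail dependence coefficient.

**Theorem 3.** *Suppose that each $F_i$ is in the maximum domain of attraction of an extreme value distribution with shape parameter $\xi_i$. Suppose that, on some orthant $\{y\ge x_0\}$ with $F_i(x_{0i})<1$ for all $i$, the law of $Y$ has a density that is non-increasing in every coordinate.*

**(1)** *If every $\xi_i>0$ and $\alpha_i=1/\xi_i$, then*

$$\Lambda(v)\le E\min_i\,(1+\alpha_i)\,v_i\,U_i^{\alpha_i}.\tag{7}$$

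*Every nested-box distribution whose marginals have these shape parameters attains equality for all $v$.*

**(2)** *If some $\xi_i\le0$, then $\Lambda\equiv0$.*

For a common tail index $\alpha$, a beta integral turns (7) into the sharp bound

$$\chi\le\prod_{k=2}^d\frac{k}{k+\alpha}.$$

Some values are listed below. Without the shape constraint, every entry would be $1$.

| | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|
| $\alpha=1$ | $2/3$ | $1/3$ | $2/11$ |
| $\alpha=2$ | $1/2$ | $1/7$ | $1/22$ |
| $\alpha=4$ | $1/3$ | $5/126$ | $5/1001$ |

These numbers measure how much conservativeness OU removes. They also show that OU is a substantive assumption. A pair with tail index $4$ and $\chi>1/3$ is not OU above any threshold. Neither is an asymptotically dependent pair with exponential or Gaussian marginals.

### 5.2 Aggregate Losses

Let $\mathrm{ES}_p(Y)=p^{-1}\int_{1-p}^1F_Y^{-1}(v)\,dv$ denote expected shortfall. For $w\ge0$, Corollary 1 shows that the worst-case value of $\mathrm{ES}_p(w^\top X)$ is exactly $\mathrm{ES}_p(w^\top X^*)$.

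The indicator of a half-space is generally not supermodular. Still, Theorem 1 locates the worst-case quantile for weights of arbitrary signs. For $w\in\mathbb R^d\setminus\{0\}$, define

$$Q(p)=\sup\{s:\ P(w^\top X\ge s)\ge p\text{ for some OU vector }X\text{ with marginals }F_1,\dots,F_d\}.$$

**Proposition 2.** *Let $\sigma^2=\sum_iw_i^2EX_i^2<\infty$ and $M(p)=\frac12\sum_i\mathrm{ES}_p(w_iZ_i)$. For $0<p<p'<1$,*

$$M(p')-\frac{\sigma}{\sqrt{p'-p}}\ \le\ Q(p)\ \le\ M(p)+\frac{\sigma}{\sqrt{2p}}.$$

For the average of $d$ identically distributed losses with finite variance, $\sigma=O(d^{-1/2})$. Hence $Q(p)\to\frac12\mathrm{ES}_p(Z_1)$ as $d\to\infty$. Without OU, the limit is $\mathrm{ES}_p(X_1)$ (Wang and Wang 2015). For exponential losses, the ratio of the two limits tends to $1/2$ as $p\downarrow0$.

## 6 Generalization to Partial Orthounimodality

Suppose that only the first $d'\le d$ coordinates are in their tails. A density on $[0,\infty)^{d'}\times\mathbb R^{d-d'}$ is *$d'$-partially orthounimodal* ($d'$-POU) if it is non-increasing in each of those coordinates. A distribution is $d'$-POU if it is a weak limit of distributions with such densities. Lam, Liu and Zhang (2021) introduced this class and reduced the associated DRO problem for $d'=1$.

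**Theorem 4.** *Let $X$ be $d'$-POU with marginals $F_i$. For $i\le d'$, there is a unique distribution $G_i$ on $[0,\infty)$ such that $UG_i^{-1}(V)\sim F_i$. The vector*

$$X^*=\big(U_1G_1^{-1}(V),\dots,U_{d'}G_{d'}^{-1}(V),\ F_{d'+1}^{-1}(V),\dots,F_d^{-1}(V)\big)$$

*is $d'$-POU, has the same marginals as $X$, and satisfies $X\le_{sm}X^*$.*

The case $d'=0$ is the classical inequality (1), and the case $d'=d$ contains Theorem 1. For every $d'$, POU-DRO with marginal constraints and a bounded continuous supermodular objective thus reduces to an optimization over one comonotone $d$-dimensional vector.

A density on all of $\mathbb R^d$ is called OU if, in each coordinate, it is non-decreasing to the left of $0$ and non-increasing to the right. Its marginals have Khinchine representations with distributions $G_i$ on $\mathbb R$, so Definition 2 still makes sense.

**Corollary 3.** *If $X$ has an OU density on $\mathbb R^d$ and $P(X_i>0)$ does not depend on $i$, then $X\le_{sm}X^*$. In particular, this holds whenever the marginals are symmetric about $0$.*

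## 7 Conclusion

This paper identified the nested-box distribution as the worst-case dependence structure under OU and POU in every dimension. The result yields exact polynomial-time solutions of OU-DRO for joint exceedances and monotone supermodular losses under marginal constraints. It also yields sharp limits on tail dependence.

We have not solved the problem for arbitrary events and arbitrary rectangles, where Proposition 1 rules out an exact polynomial-time method unless P = NP. Our bound for half-spaces is sharp only asymptotically. Approximation algorithms for union events, and tractable forms of joint information, are natural next questions.

## Appendix: Proofs

**Proof of Lemma 1.** For later use we treat a $d'$-POU density $f$. The lemma is the case $d'=d$. We replace one coordinate at a time, as in comparisons of negatively associated variables with independent ones (Christofides and Vaggelatou 2004). Here, however, the new coordinates depend on the old ones.

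We may assume that $f$ is Borel. Indeed, by Lebesgue's differentiation theorem, $\limsup_nn^dP(X\in x+[0,1/n]^d)$ is a Borel version of the density, and it has the same monotonicity.

For $i\le d'$, define

$$h_i(x,\tau)=\int_0^\infty I\big(f(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_d)>\tau\big)\,dy,\qquad L_i=h_i(X,T).$$

The function $h_i$ is Borel, does not depend on $x_i$, and is non-increasing in $x_1,\dots,x_{d'}$. The set of $y$ on which the integrand equals one is an interval starting at $0$. By Fubini's theorem, $0<L_i<\infty$ almost surely, and $X_i$ is uniform on $(0,L_i)$ given $T$ and $(X_j)_{j\ne i}$. In particular, $U_iL_i\sim F_i$.

For $0\le k\le d'$, put

$$Y^k=(U_1L_1,\dots,U_kL_k,X_{k+1},\dots,X_d).$$

It suffices to prove $Y^{k-1}\le_{sm}Y^k$ for $1\le k\le d'$. Fix $k$, and let $\mathcal G$ be the $\sigma$-field generated by $T$, $(X_j)_{j\ne k}$ and $U_1,\dots,U_{k-1}$. Given $\mathcal G$, the variables

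$$A=X_k,\qquad B=U_kL_k$$

are independent and uniform on $(0,L_k)$.

For $a\ge0$, let $X^{[a]}$ be $X$ with its $k$th coordinate replaced by $a$. Given a bounded continuous supermodular $\varphi$, set

$$\gamma(a)=\big(U_jh_j(X^{[a]},T)\big)_{j<k},\qquad\Phi(a,b)=\varphi\big(\gamma(a),b,X_{k+1},\dots,X_d\big).$$

These functions are determined by $\mathcal G$, and $\gamma$ is non-increasing. The vector $\gamma(A)$ is finite almost surely, and hence so is $\gamma(B)$. By construction,

$$\varphi(Y^{k-1})=\Phi(A,A),\qquad\varphi(Y^k)=\Phi(A,B).$$

If $a\le b$, the points $(\gamma(a),a)$ and $(\gamma(b),b)$ have maximum $(\gamma(a),b)$ and minimum $(\gamma(b),a)$. Supermodularity therefore gives

$$\Phi(A,A)+\Phi(B,B)\le\Phi(A,B)+\Phi(B,A).$$

Since $A$ and $B$ are exchangeable given $\mathcal G$, taking expectations yields $2E\varphi(Y^{k-1})\le2E\varphi(Y^k)$. ∎

**Proof of Theorem 1.** Put $Z_i=G_i^{-1}(V)$. The vector $X^*$ has marginals $F_i$ and density $E\prod_i\big(I(x_i\le Z_i)/Z_i\big)$, which is non-increasing in each coordinate.

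Let $X$ be any OU vector with these marginals. By Lemma 1 and the uniqueness in Khinchine's theorem, $L_i\sim G_i$. Let $\varphi$ be bounded, continuous and supermodular. For each fixed $u\in(0,1)^d$, the function $z\mapsto\varphi(u_1z_1,\dots,u_dz_d)$ has the same three properties. Since $(L_i)$ is independent of $(U_i)$, Lemma 1 and (1) give

$$E\varphi(X)\le E\varphi(U_1L_1,\dots,U_dL_d)\le E\varphi(U_1Z_1,\dots,U_dZ_d).\qquad∎$$

**Proof of Corollary 1.** A product of nonnegative univariate functions that are all monotone in the same direction is supermodular. The indicators of $\{x\ge t\}$ and $\{x\le t\}$ are bounded pointwise limits of continuous products of this kind. Hence $X^*$ maximizes both probabilities.

The marginals have no atoms, and $G_i^{-1}(V)>z$ if and only if $V>G_i(z)$. Therefore

$$P(X^*\ge t)=P\big(V>\max_iG_i(t_i/U_i)\big)=\Psi_t(F).$$

The lower orthant is handled in the same way.

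For $w\ge0$, the function $\big(\sum_iw_i\min((x_i)_+,n)-s\big)_+$ is bounded, continuous and supermodular. Letting $n\to\infty$ gives $E(w^\top X-s)_+\le E(w^\top X^*-s)_+$ for every $s$. Together with the equality of the means, this is the convex order. ∎

To prove Lemma 2 and Theorem 3, we use the following identity. Call a Borel map $\iota:(0,1)^d\to\{1,\dots,d\}$ a *monotone selector* if the equality $\iota(u)=i$ is preserved when $u_i$ is decreased. We abbreviate $\iota(U_1,\dots,U_d)$ to $\iota$. If $k_1,\dots,k_d$ are non-decreasing functions, then the smallest index minimizing $k_i(u_i)$ is a monotone selector.

**Lemma 3.** *For each monotone selector $\iota$, there are measures $\nu_1,\dots,\nu_d$ on $(0,1]$, with masses summing to one, such that*

$$E\,k_\iota(U_\iota)=\sum_i\int E\,k_i(aU)\,\nu_i(da)\tag{8}$$

*for all nonnegative Borel functions $k_i$. Consequently, for all $F$ and $t$,*

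$$\Psi_t(F)\le\sum_i\int\bar F_i(t_i/a)\,\nu_i(da),\tag{9}$$

*with equality if $\iota(u)$ minimizes $\bar G_i(t_i/u_i)$ for every $u$. The value $Z_i=\infty$ is allowed.*

**Proof of Lemma 3.** The function $u\mapsto P(\iota=i\mid U_i=u)$ is bounded and non-increasing. It therefore equals $\rho_i([u,1])$ almost everywhere, for some finite measure $\rho_i$ on $(0,1]$. By Fubini's theorem,

$$E\big[k_i(U_i)I(\iota=i)\big]=\int\!\!\int_0^ak_i(u)\,du\,\rho_i(da).$$

This is (8) with $\nu_i(da)=a\rho_i(da)$. Taking $k_i\equiv1$ shows that the masses sum to one.

For (9), take $k_i(u)=\bar G_i(t_i/u)$. Then $Ek_i(aU)=P(UZ_i>t_i/a)=\bar F_i(t_i/a)$. Moreover $\min_ik_i(U_i)\le k_\iota(U_\iota)$, with equality for a minimizing selector. ∎

**Proof of Lemma 2.** The functions $u\mapsto\bar G_i(t_i/u)$ are non-decreasing, so some monotone selector gives equality in (9) for $F$. Applying (9) to $F'$ with the same selector gives

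$$\Psi_t(F')\le\sum_i\int\big(\kappa\bar F_i(t_i/a)+\varepsilon\big)\,\nu_i(da)=\kappa\Psi_t(F)+\varepsilon.\qquad∎$$

**Proof of Theorem 2.** (1): For $p=(p_1,\dots,p_d)$, put $g_{ik}=\sum_{l\ge k}p_{il}$. If $P(Z_i=z_{ik})=p_{ik}$, then $\bar G_i=g_{ik}$ on $[z_{i,k-1},z_{ik})$. The corresponding value of $\Psi_t$ is therefore

$$\psi(p)=E\min_ig_{iK_i},$$

where $K_1,\dots,K_d$ are independent and $P(K_i=k)=q_{ik}$. We show that (4) and (6) both have value $\max\{\psi(p):p_i\in\Pi_i\text{ for all }i\}$. The value of an infeasible problem is taken to be $-\infty$.

*Upper bound for (4).* Let $X$ be feasible. Let $H_i$ interpolate $\bar F_i$ linearly between the finite grid points and be constant on $[z_{i,n_i-1},\infty)$. Since $\bar F_i$ is convex and non-increasing, so is $H_i$. Moreover $H_i\ge\bar F_i$ and $-H_i'(0+)\le f_i(0)$.

Thus $H_i$ has the form (5). For $k<n_i$, the number $p_{ik}/z_{ik}$ is the increase in slope at $z_{ik}$, while $p_{in_i}=\bar F_i(z_{i,n_i-1})$. These numbers sum to $H_i(0)=1$, and they satisfy the inequalities defining $\Pi_i$.

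If $p_{i,n_i-1}=0$, then $f_i$ vanishes on the last bounded grid interval and hence beyond it, so $p_{in_i}=0$. Therefore $p_i\in\Pi_i$ in all cases. Corollary 1 and Lemma 2 give $P(X\ge t)\le\Psi_t(F)\le\psi(p)$.

*Lower bound for (4).* Call $p_i\in\Pi_i$ regular if $p_{i,n_i-1}>0$ or $p_{in_i}=0$. If some point of $\Pi_i$ has $p_{i,n_i-1}>0$, then such points are dense in $\Pi_i$ by convexity. Otherwise every point is regular, by the definition of $\Pi_i$. Since $\psi$ is continuous, it suffices to consider regular points.

For regular $p_i$, let $f_i^R$ equal $-H_i'$ on $[0,z_{i,n_i-1})$, equal $p_{in_i}/R$ on the following interval of length $R$, and vanish afterwards. For large $R$, this is a non-increasing probability density that satisfies the constraints on the $i$th marginal. The nested-box distribution with these marginals is feasible for (4).

By (2), its Khinchine survival functions converge pointwise to $g_{ik}$ on $[z_{i,k-1},z_{ik})$ as $R\to\infty$. By Corollary 1 and bounded convergence, its objective value tends to $\psi(p)$.

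*Value of (6).* Fix $p$ and define the non-decreasing functions

$$D_j(s)=E\min\big(s,g_{j+1,K_{j+1}},\dots,g_{dK_d}\big),\qquad D_d(s)=s.$$

Conditioning on $K_j$ and using the monotonicity of $D_j$, we get

$$D_{j-1}(s)=\sum_lq_{jl}D_j\big(\min(s,g_{jl})\big)=\sum_lq_{jl}\min\big(D_j(s),D_j(g_{jl})\big).$$

By downward induction on $j$, every feasible point of (6) satisfies $y^j_{ik}\le D_j(g_{ik})$. Equality holds throughout when $r^j_{ikl}=\min(y^j_{ik},y^j_{jl})$. The best objective value for this $p$ is thus $\sum_kq_{1k}D_1(g_{1k})=\psi(p)$.

There are at most $dN\le N^2$ variables $y$ and at most $N^2/2$ variables $r$, which gives the size bound.

(2): Every feasible density is supported on the bounded grid cells, and $p_{in_i}=0$ on $\Pi_i$. Given a feasible $f$, replace it by its average in $x_1$ over each grid interval, keeping the other coordinates fixed.

This operation preserves OU, the other marginals, and the probabilities of the grid intervals. It does not increase $f_1(0)$. It does not decrease $E\varphi(X)$, by Chebyshev's integral inequality, because $f$ and $\varphi$ are oppositely monotone in $x_1$.

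After repeating the operation in every coordinate, the marginals have the form (5) with $p_i\in\Pi_i$. Their Khinchine variables are then supported on the finite grid. Theorem 1 applies to $\varphi$ after clipping each coordinate to the range of that grid. It shows that the value of (4) is at most

$$\max\Big\{\sum_zC(z)\pi(z):\ \pi\ge0,\ \ \sum_{z:\,z_i=z_{ik}}\pi(z)=p_{ik}\ \ (k<n_i),\ \ p_i\in\Pi_i\Big\},$$

where $z$ ranges over $\prod_i\{z_{i1},\dots,z_{i,n_i-1}\}$. Conversely, each such $\pi$ defines a feasible mixture of uniform distributions on boxes. The two values are therefore equal.

Feasibility is decided by inspecting the $\Pi_i$. The dual program has polynomially many variables. Its only exponential family of constraints is $\sum_i\phi_i(z_i)\ge C(z)$ for all $z$, where $\phi_i(z_{ik})$ is the multiplier of the corresponding marginal equation.

The function $C$ is supermodular. Separating this family therefore amounts to minimizing a submodular function on a product of chains, which is a lattice of subsets of a set with fewer than $N$ elements. Such minimization takes oracle-polynomial time, and polynomial-time separation implies polynomial-time optimization for rational polyhedra (Grötschel, Lovász and Schrijver 1988, Chapters 10 and 6). ∎

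**Proof of Corollary 2.** A continuous distribution function is within $\varepsilon$ of $\hat F_i$ if and only if, for every $k$, its value at the $k$th order statistic lies in $[k/m-\varepsilon,(k-1)/m+\varepsilon]$. The constraints thus have the form used in (4), with $u_i=\infty$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $P(\|\hat F_i-F_i\|_\infty>\varepsilon)\le2e^{-2m\varepsilon^2}=\beta/d$. So, with probability at least $1-\beta$, all true marginals satisfy the constraints.

On that event $X^*$ is feasible, which gives $\hat\Psi_t\ge\Psi_t(F)$. Also, every feasible tuple $F'$ satisfies $\bar F_i'\le\bar F_i+2\varepsilon$. Corollary 1 and Lemma 2 give the remaining inequalities. ∎

**Proof of Proposition 1.** (1): Consider a graph on $\{1,\dots,d\}$ with fractional chromatic number $\chi_f$. Thus $1/\chi_f$ is the maximum of $\min_iP(i\in S)$ over all distributions of a random independent set $S$. For an integer $k\ge1$, impose

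$$P(X_i\ge1)\ge1/k\ \text{ for every vertex},\qquad P(X_i\ge1,X_j\ge1)=0\ \text{ for every edge},$$

and take $u_i=1$.

If $X$ is feasible, then $\{i:X_i\ge1\}$ is almost surely an independent set, so $k\ge\chi_f$. If $k\ge2\chi_f$, take an optimal $S$ and put $X_i=U_i(1+I(i\in S))$. This is a feasible OU vector.

The least feasible $k$ is therefore at most $2d$ and lies in $[\chi_f,3\chi_f]$. Approximating $\chi_f$ within any constant factor is NP-hard (Lund and Yannakakis 1994).

(2): For rational $\theta\in[0,1/2]^d$, impose $P(0\le X_i\le2)=1$ and $P(1\le X_i\le2)=\theta_i$, and take $u_i=1$. For feasible $X$, the masses $\pi(x)=P(X\in x+[0,1)^d)$ form a non-increasing probability mass function on $\{0,1\}^d$ with mean $\theta$.

Conversely, each such $\pi$ defines a feasible piecewise constant density, and the product distribution shows that such a $\pi$ exists. The optimal value is thus $1-\mu(\theta)$, where $\mu(\theta)$ is the least possible value of $\pi(0)$.

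Consider the polytope

$$\mathcal B=\Big\{\sum_{x\in\{0,1\}^d}g(x)\,(1,x):\ g:\{0,1\}^d\to[0,1]\text{ is non-increasing}\Big\}\subset\mathbb R^{d+1}.$$

Write $g=s\pi$ and note that $\max g=g(0)$. It follows that a nonzero point $(s,y)$ lies in $\mathcal B$ exactly when $s>0$, $y/s\in[0,1/2]^d$ and $s\mu(y/s)\le1$. An oracle for the value of (4) therefore decides membership in $\mathcal B$.

The polytope contains the full-dimensional simplex with vertices $(0,0)$, $(1,0)$ and $(2,e_i)$, $1\le i\le d$. It is contained in $[0,2^d]^{d+1}$. For a convex body with known inner and outer balls, a membership oracle permits linear optimization to any prescribed accuracy in oracle-polynomial time (Grötschel, Lovász and Schrijver 1988, Section 4.3).

For positive integers $w_1,\dots,w_d$ and $b$, we can thus compute the integer

$$\max_{(s,y)\in\mathcal B}\big(bs-w^\top y\big)=\sum_{x\in\{0,1\}^d}(b-w^\top x)_+.$$

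The equality holds because $g(x)=I(w^\top x\le b)$ is non-increasing. The difference between the values at $b+1$ and at $b$ is $\#\{x\in\{0,1\}^d:w^\top x\le b\}$. Computing this number is the #P-hard knapsack counting problem (see Dyer and Frieze 1988). ∎

**Proof of Theorem 3.** Let $t_i=t_i(s)$ be the smallest point with $\bar F_i(t_i)=sv_i$. The event in the definition of $\Lambda$ is $\{Y\ge t\}$. As $s\downarrow0$, each $t_i$ tends to the upper endpoint of $F_i$, so eventually $t_i>x_{0i}$.

We may assume that $c=P(Y\ge x_0)>0$, since otherwise $\Lambda\equiv0$. Given $Y\ge x_0$, the vector $Y-x_0$ is OU, and its $i$th marginal survival function is at most $\bar F_i(x_{0i}+\cdot)/c$. Corollary 1 and (9) show that, for every monotone selector,

$$\frac{P(Y\ge t)}{s}\le\sum_iv_i\int\frac{\bar F_i\big(x_{0i}+(t_i-x_{0i})/a\big)}{\bar F_i(t_i)}\,\nu_i(da).\tag{10}$$

Each integrand is at most one. For fixed $a<1$, its limit as $s\downarrow0$ follows from standard facts on domains of attraction (Embrechts, Klüppelberg and Mikosch 1997, Section 3.3).

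- If $\xi_i>0$, then $\bar F_i$ is regularly varying with index $-\alpha_i$, and the limit is $a^{\alpha_i}$.
- If $\xi_i\le0$ and the upper endpoint is finite, the numerator eventually vanishes.
- If $\xi_i\le0$ and the upper endpoint is infinite, then $\xi_i=0$ and $\bar F_i(\lambda x)/\bar F_i(x)\to0$ for every $\lambda>1$. The limit is again zero.

(1): Put $k_i(u)=(1+\alpha_i)v_iu^{\alpha_i}$, so that $Ek_i(aU)=v_ia^{\alpha_i}$. Use the selector that minimizes $k_i(u_i)$, which does not depend on $s$. By dominated convergence and (8), the right side of (10) tends to $E\min_ik_i(U_i)$. This proves (7).

For a nested-box distribution, the monotone density theorem gives $xf_i(x)/\bar F_i(x)\to\alpha_i$. By (2), $s^{-1}\bar G_i(t_i/u)\to k_i(u)$ for every $u\in(0,1)$. Equality in (3) and Fatou's lemma then give $\liminf_{s\downarrow0}s^{-1}P(X^*\ge t)\ge E\min_ik_i(U_i)$.

(2): Say $\xi_1\le0$. For $b\in(0,1)$, let $\iota(u)=1$ if $u_1\le b$ and $\iota(u)=2$ otherwise. This selector is monotone, with $\nu_1=b\delta_b$, $\nu_2=(1-b)\delta_1$ and all other measures zero. By (10), $\Lambda(v)\le(1-b)v_2$. Now let $b\uparrow1$. ∎

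**Proof of Proposition 2.** We use four standard properties of expected shortfall:

- It is subadditive.
- It respects the convex order.
- It satisfies $\mathrm{ES}_p(Y)\le(EY^2/p)^{1/2}$.
- If $P(Y\ge s)\ge p$, then $s\le\mathrm{ES}_p(Y)$.

For the upper bound, split $w^\top X=S_++S_-$ and $\sigma^2=\sigma_+^2+\sigma_-^2$ according to the sign of $w_i$. The convex order is preserved when both variables change sign. Corollary 1 therefore shows that $S_\pm$ is dominated in the convex order by

$$\tfrac12\sum\nolimits_\pm w_iZ_i+R_\pm,\qquad R_\pm=\sum\nolimits_\pm w_i\big(U_i-\tfrac12\big)Z_i,\qquad Z_i=G_i^{-1}(V).$$

The terms of $R_\pm$ are orthogonal, and $EZ_i^2=3EX_i^2$. Hence $ER_\pm^2=\sigma_\pm^2/4$, and

$$\mathrm{ES}_p(w^\top X)\le M(p)+\frac{\sigma_++\sigma_-}{2\sqrt p}\le M(p)+\frac{\sigma}{\sqrt{2p}}.$$

For the lower bound, take an event $A$ of probability $p'$. Given $A$, let $V_1,\dots,V_d$ be independent, with $V_i$ uniform on $(1-p',1)$ if $w_i\ge0$ and on $(0,p')$ otherwise. Given $A^c$, let each $V_i$ be uniform on the complementary interval.

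Then $X_i=U_iG_i^{-1}(V_i)$ defines a mixture of uniform distributions on boxes, and hence an OU vector, with marginals $F_i$. Given $A$, its coordinates are independent, and $w^\top X$ has mean $M(p')$ and variance at most $\sigma^2/p'$. Chebyshev's inequality gives

$$P\big(w^\top X\ge M(p')-\delta\big)\ge p'-\sigma^2/\delta^2.$$

Take $\delta=\sigma/\sqrt{p'-p}$. ∎

**Proof of Theorem 4.** Suppose first that $X$ has a $d'$-POU density. The proof of Lemma 1 gives $X\le_{sm}Y^{d'}$, and Khinchine's theorem gives $L_i\sim G_i$ for $i\le d'$. Condition on $U_1,\dots,U_{d'}$ and apply (1) to $(L_1,\dots,L_{d'},X_{d'+1},\dots,X_d)$. This yields $Y^{d'}\le_{sm}X^*$.

In general, let $X^n$ have $d'$-POU densities and converge weakly to $X$. For $i\le d'$, their Khinchine variables are tight, since $P(Z_i^n>2x)\le2P(X_i^n>x)$. Along a subsequence, their laws converge weakly to distributions $G_i$ with $UG_i^{-1}(V)\sim F_i$. Formula (2) determines $\bar G_i$ on $(0,\infty)$, which proves uniqueness.

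Weak convergence implies almost everywhere convergence of quantile functions. Hence $(X^n)^*\to X^*$ almost surely along the subsequence. The inequality $E\varphi(X^n)\le E\varphi((X^n)^*)$ passes to the limit for bounded continuous $\varphi$.

Finally, adding $\varepsilon U_i$ to the $i$th coordinate of $X^*$, for every $i\le d$, produces a vector with a $d'$-POU density. Letting $\varepsilon\downarrow0$ shows that $X^*$ is $d'$-POU. ∎

**Proof of Corollary 3.** Given the signs of the coordinates of $X$, the positive coordinates have an OU density. Replacing each zero coordinate of $X\vee0$ by $\varepsilon U_i$ therefore gives an OU vector. Letting $\varepsilon\downarrow0$ shows that $X\vee0$ is $d$-POU.

Its Khinchine variables are $Z_i\vee0$, so Theorem 4 gives $X\vee0\le_{sm}X^*\vee0$. The map $x\mapsto-x$ preserves supermodularity and comonotonicity, so likewise $X\wedge0\le_{sm}X^*\wedge0$. For bounded continuous supermodular $\varphi$, it follows that

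$$E\varphi(X)\le E\varphi(X\vee0)+E\varphi(X\wedge0)-\varphi(0)\le E\varphi(X^*\vee0)+E\varphi(X^*\wedge0)-\varphi(0).$$

The number $G_i(0)=P(X_i\le0)$ does not depend on $i$, so all coordinates of $X^*$ have the same sign almost surely. The right side therefore equals $E\varphi(X^*)$. ∎
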